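# The Price of a Fixed Inertial Schedule in Forward-Backward Splitting, With Applications to Regression and Classification Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of an inertial forward-backward algorithm are usually chosen without knowing the condition number $\kappa$. We determine what such algorithms can achieve, for any number of inertial terms and any parameter sequences. Their worst-case errors on different condition numbers obey a sharp conservation law. Up to an absolute constant this law is the only obstruction, and for convex minimization one inertial term attains everything it allows. In particular, a linear rate $r(\kappa)$ is attainable up to a constant for all $\kappa$ at once if and only if $\int^\infty r(\kappa)\kappa^{-1/2}d\kappa<\infty$. If gradients carry an arbitrarily small relative error, the law also holds asymptotically for the best iterate and for any post-processing of the run. For regularized least squares with $\kappa\le K$ we find the optimal slowdown exactly. It equals $\pi^{-1}\log K+O(1)$.

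**Keywords:** Multi-step inertia, monotone inclusion problem, unknown condition number, lower bounds, regression, weak convergence

## 1. Introduction

Let $H$ be a real Hilbert space, $A:H\to H$ co-coercive and $B:H\to2^H$ maximal monotone. We study the inclusion
$$0\in Ap+Bp. \tag{1.1}$$
It contains composite convex minimization, and with it the usual regularized models of regression and classification. The basic method is the forward-backward iteration [18],
$$p_{k+1}=\mathcal Tp_k,\qquad \mathcal T=(I+\lambda B)^{-1}(I-\lambda A).$$

Polyak [22] introduced inertia in 1964, and also considered methods that use several past iterates. In 2009, Beck and Teboulle [5] obtained the objective rate $O(k^{-2})$ with FISTA:
$$x_{i+1}=\mathcal T\Big(x_i+\frac{t_i-1}{t_{i+1}}(x_i-x_{i-1})\Big),\qquad t_1=1,\quad t_{i+1}=\frac{1+\sqrt{1+4t_i^2}}2. \tag{1.2}$$
Poon and Liang [23] gave examples in which two inertial terms help although one does not. Iyiola and Shehu [13] then proved weak convergence of a two-step method. In 2025, Işık, Karahan and Erkaymaz [12] studied
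$$w_k=p_k+\vartheta(p_k-p_{k-1})+\delta(p_{k-1}-p_{k-2}),\qquad p_{k+1}=(1-\mathcal E_k)w_k+\mathcal E_k\mathcal Tw_k. \tag{1.3}$$

In their regression experiments, (1.3) beats FISTA by orders of magnitude with a linear activation, but loses to it with a sigmoid activation. They leave the optimization of the rate for future work. This raises a general question. Can some choice of parameters, possibly varying with $k$ and using more inertial terms, be fast on well-conditioned and ill-conditioned problems alike?

If the condition number $\kappa$ is known, relative accuracy $\varepsilon$ costs $\Theta(\sqrt\kappa\log(1/\varepsilon))$ iterations [20]. Methods that adapt their parameters to the observed iterates can accelerate without knowing $\kappa$; see [3, 16, 24]. So can FISTA if $\varepsilon$ is given in advance [4].

Less is known when the whole schedule is fixed. Arjevani and Shamir [2] call such methods *oblivious* and state a lower bound of order $\kappa\log(1/\varepsilon)$ for them. Their argument shows that the gradient method cannot be improved for every $\kappa$ at once, but it does not exclude acceleration for large $\kappa$. Indeed, Fercoq and Qu [9] gave a fixed restart sequence, of the kind used for Las Vegas algorithms [19], that loses only a factor $\log\kappa+\log\log(1/\varepsilon)$. We know of no earlier proof that an unbounded loss is necessary.

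Our contributions are as follows.

1. We prove a conservation law for all fixed schedules, with arbitrary memory (Theorem 3.3).
2. We characterize, up to an absolute constant, all iteration bounds $N(\kappa,\varepsilon)$ that a fixed schedule can meet, both for convex minimization and for (1.1) (Theorem 3.4). A loss of $\min\{\log\kappa,\log\log(1/\varepsilon)\}^{a}$ is attainable if and only if $a>1$.
3. We prove that keeping the best iterate, or post-processing the run in any way, does not remove the loss once the gradients are inexact or the objective is not quadratic (Theorem 3.8).
4. We find the exact optimal slowdown for regularized least squares (Theorem 4.2).

## 2. Preliminaries

After rescaling, $A$ is $1$-co-coercive. We put $\mathcal T=(I+B)^{-1}(I-A)$. This operator is nonexpansive, and its fixed point set $S=(A+B)^{-1}(0)$ is assumed nonempty. Write $d(x)=\operatorname{dist}(x,S)$.

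A *problem* consists of $A$, $B$ and a starting point $p_0\notin S$. Let $\mathbb B$ be the closed ball of radius $d(p_0)$ around the projection of $p_0$ onto $S$. For $\kappa\ge1$ we use three classes of problems.

**(i)** $\mathcal Q_\kappa$: here $B=0$ and $Ax=Q(x-p^*)$, where $Q$ is self-adjoint and $\kappa^{-1}I\le Q\le I$.

**(ii)** $\mathcal C_\kappa$: here $A=\nabla f$ and $B=\partial\psi$, with $f$ convex and $1$-smooth and $\psi$ proper, convex and lower semicontinuous. The sum $F=f+\psi$, with minimum $F^*$, satisfies $F-F^*\ge d^2/(2\kappa)$ on $\mathbb B$. Note that $\mathcal Q_\kappa\subset\mathcal C_\kappa$.

**(iii)** $\mathcal M_\kappa$: here $A$ and $B$ are general, and $d(x)^2\le\kappa\|x-\mathcal Tx\|^2$ on $\mathbb B$.

A *fixed-schedule method* starts from $p_0$ and forms new vectors by linear combinations, evaluations of $A$, and resolvents $(I+\gamma B)^{-1}$. The order of these operations and all coefficients are prescribed in advance. The iterate $p_k$ uses at most $k$ evaluations of $A$. When $A=B=0$, all iterates and all points $w_0,w_1,\dots$ at which $A$ is evaluated must equal $p_0$.

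This covers (1.2) and (1.3) started from a single point, with variable parameters and any number of inertial terms. For $B=0$ and $Ax=Q(x-p^*)$ with $Q$ linear, induction gives
$$p_k-p^*=P_k(Q)(p_0-p^*),\qquad \deg P_k\le k,\quad P_k(0)=1, \tag{2.1}$$
where the real polynomial $P_k$ depends only on the method. For a class $\mathcal P$ and a polynomial $P$ we write
$$e_k(\mathcal P)=\sup_{\mathcal P}\frac{d(p_k)}{d(p_0)},\qquad \|P\|_\kappa=\max_{1/\kappa\le\lambda\le1}|P(\lambda)|.$$

An *inertial run* from $x_0$ is (1.2) with $x_1=\mathcal Tx_0$. An *anchored run* is the Halpern iteration $x_i=(x_0+i\,\mathcal Tx_{i-1})/(i+1)$. The next lemma collects known facts.

**Lemma 2.1.** *Consider an inertial run on $\mathcal C_\kappa$, or an anchored run on $\mathcal M_\kappa$, with $x_0\in\mathbb B$. For all $i\ge1$ and $p\in S$,*
$$\|x_i-p\|\le\|x_0-p\|,\qquad d(x_i)\le\frac{2\sqrt\kappa}{i+1}\,d(x_0).$$

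*Proof.* For an inertial run put $z_i=x_{i-1}+t_i(x_i-x_{i-1})$ and $E_i(p)=2t_i^2(F(x_i)-F^*)+\|z_i-p\|^2$. The proof of [5, Theorem 4.4], which is valid in Hilbert space and needs no growth condition, shows that
$$E_{i+1}(p)\le E_i(p)\le\|x_0-p\|^2. \tag{2.2}$$
Since $t_{i+1}^2-t_{i+1}=t_i^2$, the point $x_i=t_i^{-2}\sum_{l\le i}t_lz_l$ is a convex combination of the $z_l$. This gives the first claim. The second follows from (2.2) and $t_i\ge(i+1)/2$.

For an anchored run, the first claim follows by induction. The second follows from Lieder's bound $\|x_i-\mathcal Tx_i\|\le2d(x_0)/(i+1)$ [17]. ∎

On $(1,\infty)$ we use the measure
$$d\omega(\kappa)=\frac{d\kappa}{2\pi\sqrt{\kappa-1}}.$$
It satisfies
$$\int_1^\infty\log|1-h/\kappa|\,d\omega(\kappa)=-1\qquad\text{for every }h\ge1. \tag{2.3}$$
To see this, substitute $\kappa=1+x^2$ and $h=1+a^2$. Then use $\int_0^\infty\log(1+x^{-2})\,dx=\pi$ and $\int_0^\infty\log|1-a^2x^{-2}|\,dx=0$.

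Let $\nu_{[a,b]}$ be the arcsine probability measure on $[a,b]$. Its potential $U(z)=\int\log|z-t|\,d\nu_{[a,b]}(t)$ satisfies [25]
$$U\ge\log\tfrac{b-a}4\ \text{ on }\mathbb C,\qquad U=\log\tfrac{b-a}4\ \text{ on }[a,b],\qquad U(z)=2\log\tfrac{\sqrt{a-z}+\sqrt{b-z}}2\ \text{ for }z\le a. \tag{2.4}$$

We also need the classical lower bound for a known condition number.

**Lemma 2.2** ([20, Chapter 7]). *There is an absolute constant $c_0$ with the following property. Let $\kappa\ge2$, and let a deterministic algorithm make $m$ evaluations of the value and gradient of $\frac12\langle Qz,z\rangle-\langle Qz^*,z\rangle$ on $\ell^2$. For some $Q$ with $\kappa^{-1}I\le Q\le I$ and some $\|z^*\|\le1$, its output is at distance at least $\exp(-c_0(1+m/\sqrt\kappa))$ from $z^*$.*

## 3. Main Results

A *target* is a function $N(\kappa,\varepsilon)\in[1,\infty]$, defined for $\kappa\ge4$ and $0<\varepsilon\le\frac12$. A method *meets* $N$ on a family $(\mathcal P_\kappa)$ if $e_k(\mathcal P_\kappa)\le\varepsilon$ whenever $k\ge N(\kappa,\varepsilon)$. The following algorithm treats the values of $N$ as deadlines and serves the earliest one first, as in Jackson's scheduling rule [14].

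**Algorithm 3.1.**

**Step 1.** List the pairs $(j,m)$ of positive integers with $N(4^j,2^{-m})<\infty$, in nondecreasing order of this value. Choose $p_0\in H$.

**Step 2.** For the next pair $(j,m)$, perform a run of $2^{j+4}$ steps from the current iterate. Use inertial runs for minimization and anchored runs for general inclusions.

**Step 3.** Return to Step 2. If the list is exhausted, continue with $p_{k+1}=\mathcal Tp_k$.

For minimization this is (1.3) with $\delta=0$, $\mathcal E_k=1$ and a prescribed sequence $\vartheta_k\in[0,1)$.

**Assumption A.** The target $N$ is nondecreasing in $\kappa$ and nonincreasing in $\varepsilon$.

**Assumption B.** The *load*
$$\Lambda(N)=\sup_{k=1,2,\dots}\ \frac1k\sum_{j,m\ge1:\ N(4^j,2^{-m})\le k}2^j$$
is finite. This also ensures that the list in Step 1 exists.

We begin with a polynomial inequality. It is a relative of Bode's sensitivity integral [6] and of Ingham's logarithmic integral condition [11].

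**Lemma 3.2.** *If $\deg P\le k$ and $P(0)=1$, then $\int_1^\infty\log^+(1/\|P\|_\kappa)\,d\omega(\kappa)\le k$.*

*Proof.* Since $\|P\|_\kappa$ is nondecreasing in $\kappa$, it suffices to bound the integral over $[1,K]$ whenever $\|P\|_K\le1$. Write $P(\lambda)=\prod_{i=1}^k(1-h_i\lambda)$ with $h_i\in\mathbb C$. Replace each $h_i$ by its projection onto $[1,K]$, and call the new polynomial $\tilde P$.

For $\kappa\in[1,K]$ the projection does not increase $|\kappa-h_i|$, so $|\tilde P(1/\kappa)|\le\|P\|_\kappa$. For $\kappa>K$ we have $|\tilde P(1/\kappa)|\le1$. The integral is therefore at most $-\int_1^\infty\log|\tilde P(1/\kappa)|\,d\omega$, which equals $k$ by (2.3). ∎

**Theorem 3.3 (conservation law).** *Every fixed-schedule method satisfies, for every $k$,*
$$\int_1^\infty\log^+\frac1{e_k(\mathcal Q_\kappa)}\,d\omega(\kappa)\le k,\qquad \int_1^\infty\log^+\frac1{e_k(\mathcal M_\kappa)}\,d\omega(\kappa)\le\frac k2. \tag{3.1}$$
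*The iteration $p_{k+1}=\mathcal Tp_k$ attains equality in the first inequality.*

*Proof.* By (2.1), $e_k(\mathcal Q_\kappa)=\|P_k\|_\kappa$, so Lemma 3.2 applies. For $P_k=(1-\lambda)^k$, equality follows from (2.3).

For the second inequality take $H=\mathbb C$, $B=0$ and $Ax=\zeta x$, where $\zeta=(1-e^{i\theta})/2$. Put $s=\sin^2(\theta/2)$. Since $\operatorname{Re}\zeta=|\zeta|^2=s$, the operator $A$ is $1$-co-coercive, and the problem lies in $\mathcal M_\kappa$ when $s\ge1/\kappa$.

The function $|P_k(\zeta)|^2$ is a cosine polynomial in $\theta$ of degree at most $k$. Hence it equals $P(s)$ for a polynomial with $\deg P\le k$ and $P(0)=1$. Thus $e_k(\mathcal M_\kappa)^2\ge\|P\|_\kappa$, and Lemma 3.2 applies again. ∎

So inertia can move accuracy from one condition number to another, but it cannot increase the total in (3.1). We now show that this is the only restriction, up to a constant.

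**Theorem 3.4 (characterization).** *Let Assumption A hold.*

*(i) If a fixed-schedule method meets $N$ on $(\mathcal Q_\kappa)$, $(\mathcal C_\kappa)$ or $(\mathcal M_\kappa)$, then $\Lambda(N)\le2\pi/\log2$.*

*(ii) Under Assumption B, Algorithm 3.1 meets $16\Lambda(N)\lceil N\rceil$ on $(\mathcal C_\kappa)$ with inertial runs, and on $(\mathcal M_\kappa)$ with anchored runs.*

*Proof.* (i) Fix $k$, and let $m_j$ be the number of $m$ with $N(4^j,2^{-m})\le k$. For $\kappa\in[4^{j-1},4^j]$ the relevant integrand in (3.1) is at least $m_j\log2$. This interval has $\omega$-measure at least $2^j/(2\pi)$. Hence $\sum_jm_j2^j\le2\pi k/\log2$.

(ii) Given $\kappa$ and $\varepsilon$ with $N(\kappa,\varepsilon)<\infty$, choose $j,m\ge1$ with $4^j\le\kappa<4^{j+1}$ and $2^{-m-1}<\varepsilon\le2^{-m}$. The pairs $(j,1),\dots,(j,m)$ have deadlines at most $N(\kappa,\varepsilon)$. By the definition of the load, their runs end within $16\Lambda(N)\lceil N(\kappa,\varepsilon)\rceil$ steps.

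By Lemma 2.1 all iterates stay in $\mathbb B$, and each of these $m$ runs multiplies $d$ by at most $2\cdot2^{j+1}/2^{j+4}=\frac14$. No run takes $d$ above its value at the start of that run. All later iterates therefore satisfy $d(p_k)\le4^{-m}d(p_0)\le\varepsilon\,d(p_0)$. ∎

Call $N$ *attainable* if some fixed-schedule method meets a constant multiple of it. Under Assumption A, Theorem 3.4 says that this is equivalent to Assumption B, for each of the three families.

**Corollary 3.5.**

*(i) Suppose a fixed-schedule method, with any number of inertial terms, meets an integer-valued target $N$ on quadratics. Then a method with one inertial term meets $146N$ on $(\mathcal C_\kappa)$.*

*(ii) Let $r:[4,\infty)\to(0,1]$ be nonincreasing. The target $\log_2(1/\varepsilon)/r(\kappa)$ is attainable if and only if $\int_4^\infty r(\kappa)\kappa^{-1/2}d\kappa<\infty$.*

*(iii) Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing. The target*
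$$\sqrt\kappa\,\log_2(1/\varepsilon)\;\varphi\big(\min\{\log_2\sqrt\kappa,\ 1+\log_2\log_2(1/\varepsilon)\}\big) \tag{3.2}$$
*is attainable if and only if $\sum_{n\ge1}1/\varphi(n)<\infty$.*

*Proof.* (i) The least integer-valued target met by the method satisfies Assumption A. Apply both parts of Theorem 3.4, and note that $32\pi/\log2<146$.

(ii) The sum in the load is $\sum_j2^j\lfloor k\,r(4^j)\rfloor$. So $\Lambda=\sum_j2^jr(4^j)$, which is finite exactly when the integral is.

(iii) Each $j$ occurs in the sum with at least $\lfloor k2^{-j}/\varphi(j)\rfloor$ values of $m$. Letting $k\to\infty$ gives $\Lambda\ge\sum1/\varphi(n)$.

Conversely, the pairs with $j\le1+\log_2m$ contribute at most $k\sum1/\varphi(n)$. For each $m$, the remaining pairs contribute at most $2k/(m\,\varphi(1+\log_2m))$. Summing over $2^{n-1}\le m<2^n$ and then over $n$ gives $\Lambda\le3\sum1/\varphi(n)$. ∎

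The same schedule keeps the guarantees of FISTA when no growth condition holds.

**Theorem 3.6.** *Apply Algorithm 3.1 with inertial runs and the target (3.2), where $\varphi(n)=n^2$. If $F=f+\psi$ has a minimizer, then $F(p_k)-F^*=O(d(p_0)^2/k^2)$ and $(p_k)$ converges weakly to a minimizer.*

*Proof.* By [5, Lemma 2.3], $F(\mathcal Tw)+\frac12\|\mathcal Tw-x\|^2\le F(x)+\frac12\|w-x\|^2$. Hence $F(x_i)+\frac12\|x_i-x_{i-1}\|^2$ is nonincreasing in a run and is at most $F(x_0)$. The run $(j,1)$ ends within $O(2^j)$ steps, and by (2.2) its final gap is $O(4^{-j}d(p_0)^2)$. This proves the rate. In particular, every weak cluster point lies in $S$.

For uniqueness of the cluster point we use an idea from [7, 15]. If $p_k=x_i$ with $i\ge1$ in the current run, put $V_k(p)=t_i^{-2}\sum_{l\le i}t_lE_l(p)$ for $p\in S$. By (2.2), this weighted mean is nonincreasing within the run and is at most $\|x_0-p\|^2$.

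Since $x_i$ is the same weighted mean of the $z_l$, we have $V_k(p)=\|p_k-p\|^2+c_k$, where $c_k\ge0$ does not depend on $p$. So $V_k(p)$ is also nonincreasing across restarts. It follows that $(p_k)$ is bounded and that $\langle p_k,p-p'\rangle$ converges for all $p,p'\in S$. Two weak cluster points must therefore coincide. ∎

Theorem 3.3 concerns a prescribed output. One could instead keep the best iterate, run several schedules and compare them in the style of [24], or extrapolate from the stored history. On an exact quadratic this escapes the law, because any Chebyshev iterate can be assembled afterwards from the stored gradients. We show next that this escape needs both exact gradients and a quadratic objective.

Let $B=0$. Only the query points are now prescribed:
$$w_k=p_0-\sum_{i<k}h_{ki}v_i, \tag{3.3}$$
where the $h_{ki}$ are fixed real numbers and $v_i$ is the answer received at $w_i$. The answers have *relative error $\eta$* if $\|v_i-Aw_i\|\le\eta\|Aw_i\|$ for all $i$.

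Different condition numbers may be served by different queries. The next lemma shows that these queries nevertheless share a single budget.

**Lemma 3.7.** *Fix $\eta\in(0,1)$ and $1=\kappa_0<\kappa_1<\dots<\kappa_L$, and put $\omega_j=\omega((\kappa_{j-1},\kappa_j])$. Let $\ell_k(\kappa)$ be the supremum of $d(w_k)/d(p_0)$ over $\mathcal Q_\kappa$ and over all answers with relative error $\eta$. Then*
$$\sum_{j=1}^L\omega_j\max_{0\le k<n}\log\frac1{\ell_k(\kappa_j)}\le n+O(n^{2/3}\log n),$$
*where the implied constant depends only on $\eta$ and the $\kappa_j$.*

*Proof.* **Step 1: paths.** Put $y_{-1}=p_0$ and $y_i=w_i-v_i$. By induction, (3.3) can be rewritten with fixed coefficients as
$$w_k=\sum_{i=-1}^{k-1}a_{ki}y_i,\qquad \sum_ia_{ki}=1.$$
A *path* from $i$ to $k$ with $m$ edges is a sequence $i=i_0<\dots<i_m=k$. Its *weight* is $(1-\lambda)^{m-1}\prod_la_{i_li_{l-1}}$. Let $\Gamma_{ki}(\lambda)$ be the sum of the weights of all paths from $i$ to $k$.

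Set $\ell_{-1}=1$ and $C=\kappa_L/\eta$. Define $\Psi_k\in\mathbb R^L$ by $\Psi_k(j)=-\log\ell_k(\kappa_j)$. These numbers are finite, since a polynomial equal to $1$ at $0$ cannot vanish on $[1/\kappa_j,1]$. We claim that
$$\|\Gamma_{ki}\|_{\kappa_j}\le Ce^{\Psi_i(j)-\Psi_k(j)}. \tag{3.4}$$

For $i=-1$ this follows by considering exact scalar problems. For $i\ge0$, take any admissible run on $\mathcal Q_{\kappa_j}$. Append a coordinate with eigenvalue $\lambda\in[1/\kappa_j,1]$ and zero initial error. Replace the error in $v_i$ by one of size $\eta\,d(w_i)/\kappa_j$ in the new coordinate, and make all later answers exact. This run is admissible, and the new coordinate of $w_k-p^*$ has modulus $|\Gamma_{ki}(\lambda)|\,\eta\,d(w_i)/\kappa_j$. Taking suprema proves (3.4).

Since $\Gamma_{ki}(1)=a_{ki}$, every path from $i$ to $k$ with $m$ edges satisfies
$$\prod_l|a_{i_li_{l-1}}|\le C^me^{\Psi_i(j)-\Psi_k(j)}\qquad\text{for every }j. \tag{3.5}$$
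Write $\operatorname{osc}$ for the largest coordinate of a vector minus its smallest. We have $\|y_i-p^*\|\le2\|w_i-p^*\|$ for $i\ge0$. Expanding along the at most $2^n$ paths from $-1$ to $k$ and using (3.5) gives $\ell_k(\kappa_{j'})\le(4C)^n\ell_k(\kappa_j)$ for all $j,j'$. Thus
$$\operatorname{osc}\Psi_k\le n\log(4C)\qquad(k<n). \tag{3.6}$$

**Step 2: parents.** Let $T=\lceil n^{1/3}\rceil$ and $D=n^{2/3}$. Divide $\{0,\dots,n-1\}$ into $O(n^{2/3})$ consecutive *windows* of length at most $T$.

Let $k$ lie in a window $W$, and let $i$ precede $W$. Denote by $G_{ki}$ the total weight of the paths from $i$ to $k$ whose other vertices lie in $W$. Then
$$G_{ki}=a_{ki}+(1-\lambda)\sum_{x\in W,\ x<k}\Gamma_{kx}a_{xi},$$
and (3.4) gives
$$\|G_{ki}\|_{\kappa_j}\le TC^2e^{\Psi_i(j)-\Psi_k(j)}. \tag{3.7}$$

The rows of $(a_{ki})$ sum to $1$, so induction on $k\in W$ gives $\sum_iG_{ki}(0)=1$. Choose $i$ with $|G_{ki}(0)|\ge1/n$ and call it the *parent* of $k$. Put $\Delta_k=\Psi_k-\Psi_i$. At most $2^T$ paths contribute to $G_{ki}$, each with at most $T$ edges. Hence (3.5) yields
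$$\Delta_k(j)\le E:=T\log(2C)+\log n=O(n^{1/3})\qquad\text{for every }j. \tag{3.8}$$

**Step 3: only similar queries contribute.** Call $k$ *good* if $\min_j\Delta_k(j)\ge-D/4$, and *bad* otherwise. Put
$$X_k=\{x\in W:\operatorname{osc}(\Psi_k-\Psi_x)<D/2\}.$$
We show that every good $k$ satisfies
$$\sum_j\omega_j\,\Delta_k(j)^+\le|X_k|+O(\log n). \tag{3.9}$$

Let $i$ be the parent of $k$, and consider a path in $G_{ki}$ through some $x\in W\setminus X_k$. Choose $j,j'$ with $(\Psi_k-\Psi_x)(j)-(\Psi_k-\Psi_x)(j')\ge D/2$. Apply (3.5) with $j$ to the part from $x$ to $k$, and with $j'$ to the part from $i$ to $x$. The two exponents add up to
$$(\Psi_x-\Psi_k)(j)+(\Psi_k-\Psi_x)(j')-\Delta_k(j')\le-D/4.$$
On $[0,1]$, all such paths together contribute at most $(2C)^Te^{-D/4}$. For large $n$ this is at most $\frac12e^{-E}$.

The remaining paths form a polynomial $P$ of degree at most $|X_k|$. By (3.7) and (3.8),
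$$|P(0)|\ge\frac1{2n},\qquad \|P\|_{\kappa_j}\le2TC^2e^{-\Delta_k(j)}.$$
Lemma 3.2, applied to $P/P(0)$, gives (3.9).

**Step 4: bad queries are rare.** Let $k_j$ maximize $\Psi_k(j)$ over $0\le k<n$. Since $w_0=p_0$, we have $\Psi_{k_j}(j)\ge0$. The chain of parents from $k_j$ reaches $-1$ in $O(n^{2/3})$ steps.

Along this chain the numbers $\sum_{j'}\Delta_k(j')$ add up to $\sum_{j'}\Psi_{k_j}(j')$, which is at least $-Ln\log(4C)$ by (3.6). Each of these numbers is at most $LE$, and at most $LE-D/4$ if $k$ is bad. The chain therefore contains $O(n/D)=O(n^{1/3})$ bad indices.

**Step 5: summation.** Place a token at each $k_j$. For any position of the tokens, put
$$V=\sum_j\omega_j\max\{\Psi_k(j):k\text{ carries a token}\}.$$
Initially $V$ is the quantity to be bounded. Process the windows from last to first, performing two operations at each window $W$.

First, as long as two tokens at $k,k'$ satisfy $\operatorname{osc}(\Psi_k-\Psi_{k'})<D$, label them so that $\Psi_k(1)\le\Psi_{k'}(1)$ and remove the one at $k$. Then $\Psi_k\le\Psi_{k'}+D$ in every coordinate, so $V$ falls by $O(D)$. Fewer than $L$ removals occur in total.

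Second, move each token in $W$ to its parent. The sets $X_k$ of these tokens are pairwise disjoint, because $\operatorname{osc}$ is a seminorm. By (3.8) and (3.9), $V$ falls by at most $|W|+O(\log n)$, plus $O(E)$ for each token that leaves a bad index.

At the end all remaining tokens are at $-1$, so $V=0$. By Step 4, the total fall is at most
$$n+O(n^{2/3}\log n)+O(n^{1/3}E)+O(D)=n+O(n^{2/3}\log n).\qquad∎$$

Take $H=\ell^2$ and fix the query schedule (3.3). Let $\hat e_n(\kappa)$ be the infimum of the worst-case relative error over *all* rules that compute an output from $\kappa$, $p_0$ and the first $n$ answers. The rate $\hat r(\kappa)=\liminf_nn^{-1}\log(1/\hat e_n(\kappa))$ is nonnegative and nonincreasing.

**Theorem 3.8 (arbitrary output).**

*(i) On $(\mathcal Q_\kappa)$ with relative error $\eta\in(0,1)$, however small, $\int_1^\infty\hat r\,d\omega\le1$.*

*(ii) On $1$-smooth, $\kappa^{-1}$-strongly convex functions with exact values and gradients, $\int_8^\infty\hat r(\kappa)^2\,d\kappa\le16\pi c_0$.*

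*In neither setting can $\hat r(\kappa)\ge c/\sqrt\kappa$ hold for a constant $c>0$ and all large $\kappa$.*

*Proof.* (i) Define $\ell_k=\ell_k(\kappa)$ with relative error $\eta/3$, and let $\ell=\min_{k<n}\ell_k\le1$. For each $k<n$ choose a run with $d(p_0)=1$ and $d(w_k)\ge\ell_k/2$. The direct sum of these runs has relative error $\eta/3$ and initial distance $\sqrt n$. It satisfies $\|Aw_k\|\ge\ell/(2\kappa)$ for all $k<n$.

Move its solution by a vector of length $\eta\ell/(6\kappa)$, and call the new operator $A'$. Then $\|A'w_k-Aw_k\|\le\frac\eta3\|Aw_k\|$, and so
$$\|v_k-A'w_k\|\le\tfrac{2\eta}3\|Aw_k\|\le\eta\|A'w_k\|.$$
The same answers are admissible for both problems. Hence $\hat e_n(\kappa)\ge\eta\ell/(12\kappa(\sqrt n+1))$.

Lemma 3.7 now gives $\sum_j\omega_j\hat r(\kappa_j)\le1$ for every choice of the $\kappa_j$. These are the lower sums of the monotone function $\hat r$, which proves (i).

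(ii) Let $P_i$ be the polynomial that describes $w_i$ as in (2.1). For $\kappa\ge2$ put $I_\kappa=[\frac1{2\kappa},\frac12]$ and $\Phi_i(\kappa)=\log^+(1/\max_{I_\kappa}|P_i|)$. Lemma 3.2, applied to $P_i(\lambda/2)$, gives $\int_2^\infty\Phi_i\,d\omega\le i$.

Fix $\kappa$ and $M>0$, and let $m$ be the number of $i<n$ with $\Phi_i(\kappa)>M$. We hide a quadratic where only $m$ queries can see it.

Let $Q$ be the diagonal $n\times n$ matrix whose $i$-th entry maximizes $|P_i|$ on $I_\kappa$. Put $y_i=P_i(Q)(1,\dots,1)$. Then $\|y_i\|\ge e^{-M}$ for all but at most $m$ indices. Some open subinterval of $[e^{-M}/2,e^{-M}]$ of length $\varrho=e^{-M}/(2n+2)$ contains none of the $\|y_i\|$. Choose a smooth radial function $\chi:\mathbb R^n\to[0,1]$ that falls from $1$ to $0$ strictly inside this interval, with $\|\nabla\chi\|=O(\varrho^{-1})$ and $\|\nabla^2\chi\|=O(\varrho^{-2})$.

For $\beta,s\in(0,1)$, choose a smooth radial function $\theta:\ell^2\to[0,1]$ that equals $1$ for $\|z\|\le2s$, vanishes for $\|z\|\ge Rs$, and satisfies
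$$\|z\|\,\|\nabla\theta(z)\|+\|z\|^2\|\nabla^2\theta(z)\|\le\beta.$$
A slowly varying function of $\log(\|z\|/s)$ does this with $R=R(\beta)$. For self-adjoint $Q'$ with spectrum in $I_\kappa$ and for $\|z^*\|\le s$, define
$$f(y,z)=\tfrac12\langle Qy,y\rangle+\tfrac14\|z\|^2+\chi(y)\theta(z)\Big(\tfrac12\langle Q'z,z\rangle-\langle Q'z^*,z\rangle-\tfrac14\|z\|^2\Big).$$

The Hessian of $f$ differs from $Q\oplus\big(\chi\theta Q'+\frac12(1-\chi\theta)I\big)$ by $O(\beta+Rs/\varrho+R^2s^2/\varrho^2)$. Choose $\beta$, and then $s=c(\kappa)\varrho$, so that this difference is at most $1/(4\kappa)$. Then $f$ is $1$-smooth and $(4\kappa)^{-1}$-strongly convex, with minimizer $(0,z^*)$.

Start from $((1,\dots,1),0)$. Since $\nabla\chi(y_i)=0$, induction shows that the first component of $w_i$ is $y_i$. At most $m$ answers depend on $(Q',z^*)$, and each can be computed from one evaluation of the hidden quadratic. By Lemma 2.2 and rescaling, some instance has output error at least $s\exp(-c_0(1+m/\sqrt\kappa))$. Its initial distance is at most $\sqrt n+1$. Therefore
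$$\log\frac1{\hat e_n(4\kappa)}\le M+\frac{c_0m}{\sqrt\kappa}+O_\kappa(\log n),\qquad m\le\frac1M\sum_{i<n}\Phi_i(\kappa).$$

Optimizing over $M$ gives
$$\sqrt\kappa\,\hat r(4\kappa)^2\le4c_0\liminf_n\frac1{n^2}\sum_{i<n}\Phi_i(\kappa).$$
Integrate against $\omega$ and use Fatou's lemma. This yields $\int_2^\infty\hat r(4\kappa)^2\,d\kappa\le4\pi c_0$, which is (ii). ∎

## 4. Applications to Regression and Classification Problems

Consider training the output weights of an extreme learning machine with an $\ell_1$ penalty, using the squared loss for regression or the logistic loss for classification. Both objectives grow quadratically on bounded sets [8]. After scaling they belong to some $\mathcal C_\kappa$, although $\kappa$ is usually hard to estimate. Theorems 3.4 and 3.6 apply with one schedule for all data sets.

For regression we can also find the exact constant. Let $\mathcal R_\kappa$ consist of the problems with $Ax=Qx-b$, where $Q$ is self-adjoint with $\kappa^{-1}I\le Q\le I$, and with an arbitrary maximal monotone $B$. Write
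$$g(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$$
for the Chebyshev rate, which is optimal on $\mathcal Q_\kappa$ when $\kappa$ is known.

For $\tau\in(0,1]$ put $\rho=(1-\sqrt\tau)/(1+\sqrt\tau)$ and $\gamma=\tau^{-1/2}$. Given $u_0\in Bx_0$, set $(x_{-1},u_{-1})=(x_0,u_0)$ and iterate
$$x_{i+1}+\gamma u_{i+1}=x_i+\rho^2(x_i-x_{i-1})+\rho^2\gamma u_{i-1}-(1+\rho)^2Ax_i,\qquad u_{i+1}\in Bx_{i+1}. \tag{4.1}$$
Each step uses one evaluation of $A$ and one resolvent.

For $B=0$ this is Polyak's method tuned to $\kappa=1/\tau$. Its general form comes from applying the Peaceman–Rachford method to a dilation of $Q$, in the spirit of [21], and its contraction factor when correctly tuned is that of [10]. We need its behaviour when it is tuned to the wrong condition number. For $0<\mu<1$ define
$$q_\tau(\mu)=\Big(\frac{\sqrt{1-\mu'}+\sqrt{\tau-\mu'}}{1+\sqrt\tau}\Big)^2,\qquad\mu'=\min\{\mu,\tau\}.$$

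**Lemma 4.1.** *Let $\tau\in[1/K,1]$ and $\beta>0$. On $\mathcal R_{1/\mu}$, with solution $p^*$ and $u^*=-Ap^*$,*
$$\|x_i-p^*\|+\|u_i-u^*\|\le C(K,\beta)\,(q_\tau(\mu)+\beta)^i\big(\|x_0-p^*\|+\|u_0-u^*\|\big).$$

*Proof.* The pair $(p^*,u^*)$ is stationary, because $\gamma(1-\rho^2)=(1+\rho)^2$. Put $a_i^\pm=x_i-p^*\pm\gamma(u_i-u^*)$. Monotonicity of $B$ gives
$$\|a_i^-\|^2\le\|x_i-p^*\|^2+\gamma^2\|u_i-u^*\|^2\le\|a_i^+\|^2.$$
Define
$$2Z=(1+\rho^2)I-(1+\rho)^2Q,\qquad Y=(|Z^2-\rho^2I|+\beta^2I)^{1/2},\qquad c_i=Y^{-1}(Za_i^+-\rho^2a_{i-1}^-).$$
Then (4.1) reads $a_{i+1}^+=Z(a_i^++a_i^-)-\rho^2a_{i-1}^-$, so
$$\begin{pmatrix}a_{i+1}^+\\c_{i+1}\end{pmatrix}=\begin{pmatrix}Z&Y\\Y^{-1}(Z^2-\rho^2I)&Z\end{pmatrix}\begin{pmatrix}a_i^-\\c_i\end{pmatrix}.$$

Fix a spectral value $\lambda\in[\mu,1]$ of $Q$. Let $z$ be the corresponding value of $Z$, and put $y=|z^2-\rho^2|^{1/2}$. The scalar matrix is within $\beta$ of the normal matrix
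$$\begin{pmatrix}z&y\\ \operatorname{sign}(z^2-\rho^2)\,y&z\end{pmatrix}.$$
Its eigenvalues $z\pm\sqrt{z^2-\rho^2}$ are the numbers $(\sqrt{1-\lambda}\pm\sqrt{\tau-\lambda})^2/(1+\sqrt\tau)^2$. Their moduli are at most $q_\tau(\mu)$.

By the spectral theorem, each step multiplies $\|(a_i^+,c_i)\|$ by at most $q_\tau(\mu)+\beta$. The claim follows, since $1\le\gamma\le\sqrt K$, $\|Z\|\le1$ and $\|Y^{-1}\|\le1/\beta$. ∎

The lower bound below uses the equalizing property of the arcsine law, familiar from the design of step sizes for known $\kappa$ [1].

**Theorem 4.2 (exact price).** *For $K>1$ put*
$$\Pi(K)=\frac1{\pi g(K)}\int_1^K\frac{g(\kappa)\,d\kappa}{\sqrt{(\kappa-1)(K-\kappa)}}.$$
*Let $r(\kappa)=\liminf_kk^{-1}\log(1/e_k(\mathcal R_\kappa))$. Over all fixed-schedule methods,*
$$\max\ \inf_{1<\kappa\le K}\frac{r(\kappa)}{g(\kappa)}=\frac1{\Pi(K)}.$$
*The same holds with $\mathcal Q_\kappa$ in place of $\mathcal R_\kappa$. Moreover, $\Pi(K)=\pi^{-1}\log K+O(1)$ as $K\to\infty$.*

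*Proof.* Write $\nu=\nu_{[1,K]}$, so that $\Pi(K)=\int g\,d\nu/g(K)$. By (2.4),
$$-\int\log|1-h/\kappa|\,d\nu(\kappa)\le g(K)\quad(h\in\mathbb C),\qquad\text{with equality for }h\in[1,K]. \tag{4.2}$$
Factoring $P_k$ gives $\int\log(1/e_k(\mathcal Q_\kappa))\,d\nu\le kg(K)$. Suppose that $r\ge cg$ on $(1,K]$ with $c>0$. The integrand is then nonnegative for large $k$, and Fatou's lemma gives $c\,\Pi(K)\le1$.

To attain this bound we mix the iterations (4.1). Put $R_\tau=-\log q_\tau$, and read $\nu_{[1,1]}$ as the point mass $\delta_1$. By (2.4) and differentiation,
$$R_\tau(\mu)=-\int\log|1-\mu/t|\,d\nu_{[\tau,1]}(t)=\int_0^{\min\{\mu,\tau\}}\frac{ds}{\sqrt{(\tau-s)(1-s)}}. \tag{4.3}$$
Together with (4.2), the first formula gives
$$\int R_\tau(1/\kappa)\,d\nu(\kappa)=g(K)\qquad(1/K\le\tau\le1). \tag{4.4}$$

Expand $s^{-1/2}=\sum_{n\ge0}b_n(1-s)^n$, where $b_0=1$ and all $b_n>0$. With $\mathrm B$ the beta function, define a positive measure on $(0,1]$ by
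$$\sigma=\delta_1+\sum_{n\ge1}\frac{b_n}{\mathrm B(n,1/2)}(1-\tau)^{n-1}\,d\tau.$$
Termwise integration gives $\int_{(s,1]}(\tau-s)^{-1/2}d\sigma(\tau)=(s(1-s))^{-1/2}$. Hence, by (4.3),
$$\int R_\tau(\mu)\,d\sigma(\tau)=\int_0^\mu\frac{ds}{\sqrt s\,(1-s)}=g(1/\mu). \tag{4.5}$$

For $\tau\le1/K$, the function $R_\tau$ is a positive constant on $[1/K,1)$. We may therefore replace the part of $\sigma$ on $(0,1/K]$ by a finite point mass at $1/K$, keeping (4.5) for $\mu\in[1/K,1)$. Integrating (4.5) against $\nu$ and using (4.4) shows that the new measure has mass $\Pi(K)$. Its normalization $\bar\sigma$ is a probability measure on $[1/K,1]$ with
$$\int R_\tau(1/\kappa)\,d\bar\sigma(\tau)=\frac{g(\kappa)}{\Pi(K)}\qquad(1<\kappa\le K).$$

Fix a sequence $(\tau_l)$ in $[1/K,1]$ whose empirical measures converge weakly to $\bar\sigma$. Start with $x=\mathcal Tp_0$ and $u=p_0-Ap_0-x\in Bx$. Then $(x-p^*)+(u-u^*)=(I-Q)(p_0-p^*)$, so by monotonicity both errors are at most $d(p_0)$. For $l=1,2,\dots$, restart (4.1) from the current pair $(x,u)$ and perform $l$ steps with parameter $\tau_l$. This is a fixed-schedule method.

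During block $n+1$ we have $k=n^2/2+O(n)$, and Lemma 4.1 gives
$$\log e_k(\mathcal R_\kappa)\le O_{K,\beta}(n)+\sum_{l\le n}l\,\log\big(q_{\tau_l}(1/\kappa)+\beta\big).$$
The function $\log(q_\tau(1/\kappa)+\beta)$ is continuous in $\tau$. Summation by parts therefore yields $r(\kappa)\ge-\int\log(q_\tau(1/\kappa)+\beta)\,d\bar\sigma(\tau)$. Letting $\beta\downarrow0$ gives $r(\kappa)\ge g(\kappa)/\Pi(K)$.

Finally, $g(\kappa)/\sqrt{\kappa-1}$ is integrable near $1$ and equals $2/\kappa+O(\kappa^{-2})$ for $\kappa\ge2$. Also $\sqrt K\,g(K)=2+O(1/K)$. These estimates give the asymptotic formula. ∎

## 5. Conclusion and Discussion

We have characterized the iteration bounds that forward-backward methods with prescribed parameters can meet when the condition number is unknown. In the worst-case sense, no choice of parameters in (1.3) is optimal for all condition numbers, even up to a constant. For convex minimization, inertial terms beyond the first can gain at most an absolute constant factor. The schedule of the first term matters much more: it can bring the loss down to nearly $\min\{\log\kappa,\log\log(1/\varepsilon)\}$ while keeping weak convergence and the $O(k^{-2})$ rate.

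Two questions remain open. For general convex composite problems with $\kappa\le K$, we have found the order $\log K$ of the optimal slowdown but not its constant. For exact nonlinear oracles with an arbitrary output rule, Theorems 3.4 and 3.8 place the slowdown between the orders $\sqrt{\log K}$ and $\log K$.
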